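# An Exact Local Domination Criterion for Restricted Fragments in the Dial-a-Ride Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rist and Forbes (2021) model the dial-a-ride problem (DARP) with route segments called restricted fragments and give two sufficient conditions for one fragment to dominate another. Neither applies to a fragment with both an unmatched pickup and an unmatched delivery. This paper gives a criterion that applies to every restricted fragment and allows it to be dominated jointly by any set of reorderings of its locations. Under the usual triangle inequalities, the criterion is necessary and sufficient for domination in all instances that share the fragment's local data, and it reduces to covering an interval by intervals. In the absence of cost ties, no valid rule based on these data can remove more fragments. For every capacity $Q\ge4$, we construct an instance in which any pairwise criterion leaves at least $(Q-2)!$ fragments, whereas ours leaves $O(Q^23^Q)$. Deciding domination within a single given instance is shown to be coNP-complete, even for $Q=3$.

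**Keywords:** vehicle routing • dial-a-ride problem • restricted fragments • domination • ride time constraints

## 1. Introduction

In the dial-a-ride problem (DARP), capacitated vehicles carry customers from their pickup locations to their delivery locations at minimum cost. Every visit has a time window, and every customer has a limit on the time spent on board. Exact algorithms generate many partial routes and use domination to discard those that are not needed. Ride times make this difficult, because serving a pickup early can make a later delivery infeasible. For partial routes that start at the depot, Gschwind and Irnich (2015) resolve the difficulty by tracking how late each onboard customer can be delivered.

Fragment formulations instead use segments from anywhere in a route. Alyasiry, Forbes, and Bulmer (2019) cut routes wherever the vehicle is empty. Rist and Forbes (2021) use the shorter *restricted fragments*, each a run of pickups followed by a run of deliveries, and these were later adopted by Sippel and Forbes (2024) and Zhao et al. (2024). A restricted fragment may contain a pickup whose delivery comes later, or a delivery whose pickup came earlier. Theorem 1 of Rist and Forbes (2021) uses late schedules to compare fragments without unmatched deliveries. Their Theorem 2 uses early schedules to compare fragments without unmatched pickups. They show that no single schedule need be best when both kinds of location occur, and they leave that case open.

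The later criteria known to us avoid this conflict. Alyasiry, Forbes, and Wang (2026) compare pairs of fragments by cost, earliest arrival, and latest departure in a problem without ride times. Mandal et al. (2024) use a similar efficient frontier for vehicle routing with time windows. Van Montfort, Leitner, and Paradiso (2026) handle temporal dependencies by allowing dependent tasks only at the ends of a fragment.

We draw on three established ideas. A label can be dominated by several labels, each over part of a resource range (Ioachim et al. 1998, Heßler and Irnich 2023). Schedules can be analyzed as systems of difference constraints (Dechter, Meiri, and Pearl 1991, Firat and Woeginger 2011). Local exchange arguments can exclude edges from all optimal traveling salesman tours (Hougardy and Schroeder 2014). The obstacle to joint domination of restricted fragments is that each unmatched location adds a time dimension. We show that one parameter, the time at which the vehicle leaves its last pickup, accounts for all of these dimensions without loss.

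We make four contributions. First, we characterize when a set of reorderings dominates an arbitrary restricted fragment in every instance with the same local data (Theorem 1). These data are the capacity, the loads, windows, and ride limits of the customers involved, and the costs and travel times between the fragment's own locations. The special case of one reordering settles the open case above and contains both earlier theorems. Second, we determine which fragments can occur in an optimal solution, given their local data (Theorem 2). This yields an elimination algorithm that no valid local rule improves on when there are no cost ties (Theorem 3). Third, we give instances on which the algorithm leaves a single-exponential number of fragments and every pairwise criterion leaves a factorial number (Theorem 4). Fourth, we show that dropping the restriction to local data makes domination coNP-complete (Proposition 5). The results are theoretical, and no computational experiments are reported.

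Section 2 fixes the notation. Section 3 introduces the one-parameter family of schedules, and Section 4 computes the parameter values at which a replacement is possible. The domination criterion is proved in Section 5 and applied to the fragment network in Section 6. Section 7 concludes.

## 2. The Dial-a-Ride Problem

We use the model of Rist and Forbes (2021). A customer is identified with its pickup location $p$ and has a delivery location $d(p)$, a load $q_p\ge0$, and a ride limit $r_p$. Vehicles of capacity $Q$ travel from a depot $o^+$ to a depot $o^-$. Setting $d(o^+)=o^-$ makes the maximum route duration $r_{o^+}$ another ride limit. Each location $i$ has a finite window $[e_i,l_i]$. Costs $c_{ij}$ and travel times $t_{ij}$ are nonnegative and obey the triangle inequality, with $c_{ii}=t_{ii}=0$. Service times are included in the travel times and ride limits.

**Definition 1 (Schedule).** A *schedule* for a path assigns a time $\sigma_i\in[e_i,l_i]$ to each of its locations, such that $\sigma_j-\sigma_i\ge t_{ij}$ whenever $j$ directly follows $i$, and $\sigma_{d(p)}-\sigma_p\le r_p$ whenever the path contains both $p$ and $d(p)$.

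**Definition 2 (Route and Solution).** A *route* is an elementary path from $o^+$ to $o^-$ that has a schedule and respects the capacity. It visits $p$ if and only if it visits $d(p)$, and it visits $p$ first. A *solution* is a set of routes, no larger than the fleet, that serves each customer once.

**Definition 3 (Restricted Fragment).** A *restricted fragment* $g=(i_1,\dots,i_K)$ consists of a maximal run of pickups $i_1,\dots,i_m$ in some route, the maximal run of deliveries $i_{m+1},\dots,i_K$ that follows it, and the set $C_g$ of customers on board between the two runs.

From here on, "fragment" means restricted fragment. Every route splits uniquely into fragments, and the network model of Rist and Forbes has a binary variable for each member of the set $F$ of all fragments.

Let $S_g=\{i_1,\dots,i_K\}$, let $c_g$ be the cost of traversing $g$, and let $T_g(i,j)$ be the travel time along $g$ from $i$ to $j$. A location in $S_g$ is *unmatched* if the other location of its customer is not in $S_g$. A location of a customer in $C_g$ is *outside* if it is not in $S_g$. In a route containing $g$, outside pickups precede $g$ and outside deliveries follow it. Fragments $f$ and $g$ are *parallel* if $C_f=C_g$, $S_f=S_g$, and they have the same first and last locations.

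**Definition 4 (Local Data and Host).** The *local data* of $g$ consist of its path, the set $C_g$, the capacity $Q$, and:

1. the load, ride limit, and both time windows of every customer in $C_g$;
2. the values $c_{ij}$ and $t_{ij}$ for $i,j\in S_g$.

A *host* of $g$ is any DARP instance that contains the customers of $C_g$ and agrees with these data.

The instance being solved is one host. All quantities compared by the criteria of Rist and Forbes are determined by the local data.

## 3. Scheduling Restricted Fragments

All customers in $C_g$ are on board during the movement from $i_m$ to $i_{m+1}$, which we call the *turn*. Once the time of the turn is fixed, their interests no longer conflict: every pickup should be as late as possible, and every delivery as early as possible.

**Definition 5 (Turn Schedule).** For $\theta\in\mathbb R$, define times $\tau_i=\tau_i(\theta)$ by

$$
\begin{aligned}
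\tau_{i_m}&=\min\{l_{i_m},\theta\}, & \tau_{i_k}&=\min\{l_{i_k},\tau_{i_{k+1}}-t_{i_ki_{k+1}}\} && (k<m),\\
\tau_{i_{m+1}}&=\max\{e_{i_{m+1}},\theta+t_{i_mi_{m+1}}\}, & \tau_{i_k}&=\max\{e_{i_k},\tau_{i_{k-1}}+t_{i_{k-1}i_k}\} && (k>m+1).
\end{aligned}
$$

Set $\tau_i=\min\{l_i,\tau_{i_1}\}$ for each outside pickup $i$ and $\tau_j=\max\{e_j,\tau_{i_K}\}$ for each outside delivery $j$. The *turn window* $W_g$ is the set of all $\theta$ satisfying

$$
\tau_p\ge e_p,\qquad \tau_{d(p)}\le l_{d(p)},\qquad \tau_{d(p)}-\tau_p\le r_p\qquad (p\in C_g). \tag{1}
$$

By induction away from the turn, the times of pickups $i$ and deliveries $j$ have the form

$$
\tau_i(\theta)=\min\{\theta-\alpha_i,A_i\},\qquad \tau_j(\theta)=\max\{\theta+\beta_j,B_j\}. \tag{2}
$$

The constants depend only on the local data, and $\alpha_i+\beta_j=T_g(i,j)$ when $i,j\in S_g$.

**Proposition 1.** *Let $g$ be a fragment.*

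1. *For $\theta\in W_g$, the times $\tau(\theta)$ on $S_g$ form a schedule for $g$.*
2. *Let $\sigma$ be a schedule for a route containing $g$ in any host, and put $\theta=\sigma_{i_m}$. Then $\sigma_p\le\tau_p(\theta)$ and $\sigma_{d(p)}\ge\tau_{d(p)}(\theta)$ for all $p\in C_g$, and $\theta\in W_g$.*
3. *$W_g$ is the nonempty interval $[w^-,w^+]$, where*

$$
w^-=\max_{p\in C_g}\big(\alpha_p+\max\{e_p,B_{d(p)}-r_p\}\big),\qquad
w^+=\min_{p\in C_g}\big(\min\{l_{d(p)},A_p+r_p\}-\beta_{d(p)}\big).
$$

**Proof.** The recursion enforces the travel times, the upper window bounds at pickups, and the lower window bounds at deliveries. The remaining constraints are in (1), which proves part 1.

For part 2, the inequalities on $S_g$ follow by induction away from the turn, since $\sigma$ respects the windows and travel times. An outside pickup satisfies $\sigma_p\le\min\{l_p,\sigma_{i_1}\}\le\tau_p$, and outside deliveries are symmetric. Hence $\tau_p\ge\sigma_p\ge e_p$, $\tau_{d(p)}\le\sigma_{d(p)}\le l_{d(p)}$, and $\tau_{d(p)}-\tau_p\le\sigma_{d(p)}-\sigma_p\le r_p$.

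Because $g$ occurs in a route, part 2 shows that $W_g\ne\emptyset$. Substitute (2) into (1) and expand the minima and maxima. The resulting inequalities that do not involve $\theta$ must hold, and the others say that $w^-\le\theta\le w^+$. □

## 4. Replacing Restricted Fragments

A replacement for $g$ need not be a fragment. It may interleave pickups with deliveries, and it may begin and end at different locations.

**Definition 6 (Reordering).** A *reordering* of $g$ is a permutation $f=(j_1,\dots,j_K)$ of $S_g$ in which $p$ precedes $d(p)$ whenever both are in $S_g$. Its *adjusted cost* is $\hat c_f=c_{i_1j_1}+c_f+c_{j_Ki_K}$.

Introduce a copy $s$ of $i_1$ and a copy $z$ of $i_K$, both without windows, to represent entry and exit. Let $I$ contain $s$ and the unmatched pickups, and let $J$ contain $z$ and the unmatched deliveries. On these sets, define

$$
\begin{aligned}
a_s(\theta)&=\tau_{i_1}(\theta), & a_p(\theta)&=\min\{\tau_p(\theta),\,l_{d(p)}-r_p\},\\
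b_z(\theta)&=\tau_{i_K}(\theta), & b_{d(p)}(\theta)&=\max\{\tau_{d(p)}(\theta),\,e_p+r_p\}.
\end{aligned}\tag{3}
$$

The minimum in $a_p$ reflects the observation, used by Gschwind and Irnich (2015), that a ride limit cannot bind once the pickup is later than $l_{d(p)}-r_p$.

**Definition 7 (Replacement Set).** A reordering $f$ *fits* at $\theta\in W_g$ if it has a schedule $\rho$ such that, with $\rho_s=\rho_{j_1}-t_{i_1j_1}$ and $\rho_z=\rho_{j_K}+t_{j_Ki_K}$,

$$
\rho_i\ge a_i(\theta)\quad(i\in I),\qquad \rho_j\le b_j(\theta)\quad(j\in J). \tag{4}
$$

The *replacement set* $X_g(f)$ contains all $\theta\in W_g$ at which $f$ fits.

By Proposition 1, $X_g(g)=W_g$.

**Proposition 2.** *In any host, let $\sigma$ be a schedule for a route containing $g$. If $\sigma_{i_m}\in X_g(f)$, then substituting $f$ for $g$ gives a route. The new cost is at most the old cost plus $\hat c_f-c_g$.*

**Proof.** Pairing and precedence are preserved. Only customers in $C_g$ are on board during $f$, so the capacity is respected. Let $u$ and $v$ be the locations just before and after $g$. The cost bound follows from $c_{uj_1}\le c_{ui_1}+c_{i_1j_1}$ and $c_{j_Kv}\le c_{j_Ki_K}+c_{i_Kv}$.

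Put $\theta=\sigma_{i_m}$. Use a schedule $\rho$ satisfying (4) on $S_g$, and keep $\sigma$ elsewhere. By Proposition 1,

$$
\rho_{j_1}\ge\tau_{i_1}+t_{i_1j_1}\ge\sigma_{i_1}+t_{i_1j_1}\ge\sigma_u+t_{uj_1},
$$

and symmetrically $\rho_{j_K}+t_{j_Kv}\le\sigma_v$. An unmatched pickup satisfies $\rho_p\ge\min\{\sigma_p,l_{d(p)}-r_p\}\ge\sigma_{d(p)}-r_p$. An unmatched delivery satisfies $\rho_{d(p)}\le\max\{\sigma_{d(p)},e_p+r_p\}\le\sigma_p+r_p$. Every other constraint involves only $\rho$ or only $\sigma$. □

To compute $X_g(f)$, form a digraph on $S_g\cup\{s,z\}$. Join consecutive members of $(s,j_1,\dots,j_K,z)$ by arcs whose lengths are their travel times. For each customer with both locations in $S_g$, add an arc from $d(p)$ to $p$ of length $-r_p$. An arc $(u,v)$ represents the constraint that $\rho_v-\rho_u$ is at least its length.

If $f$ has no schedule, then $X_g(f)=\emptyset$. Otherwise, the digraph has no cycle of positive length. Let $\Delta_f(u,v)$ be the length of a longest path from $u$ to $v$, or $-\infty$ if there is none, and put

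$$
E_f(v)=\max_{u\in S_g}\{e_u+\Delta_f(u,v)\},\qquad L_f(u)=\min_{v\in S_g}\{l_v-\Delta_f(u,v)\}.
$$

**Proposition 3.** *A reordering $f$ that has a schedule fits at $\theta\in W_g$ if and only if, for all $i\in I$ and $j\in J$,*

$$
a_i(\theta)\le L_f(i),\qquad b_j(\theta)\ge E_f(j), \tag{5}
$$

$$
b_j(\theta)-a_i(\theta)\ge\Delta_f(i,j). \tag{6}
$$

**Proof.** We apply the standard argument for difference constraints. Since $\rho_s$ has only a lower bound and $\rho_z$ only an upper bound, their defining equations may be relaxed to the arc constraints. Thus, $f$ fits exactly when the arc constraints have a solution that respects the lower bounds $e_u$ and $a_i(\theta)$ and the upper bounds $l_v$ and $b_j(\theta)$.

Summing along paths shows that any lower bound at $u$, plus $\Delta_f(u,v)$, must be at most any upper bound at $v$. Conversely, suppose this holds. Let $\rho_v$ be the maximum, over all $u$ and all lower bounds at $u$, of that bound plus $\Delta_f(u,v)$. These values are finite because $s$ reaches every vertex, and they satisfy all arc constraints and bounds.

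The comparisons of $e_u$ with $l_v$ hold because $f$ has a schedule. The remaining comparisons are (5) and (6). □

By (2) and (3), we may write $a_i(\theta)=\min\{\theta-\alpha_i,\bar A_i\}$ and $b_j(\theta)=\max\{\theta+\beta_j,\bar B_j\}$, where $\alpha_s=\alpha_{i_1}$ and $\beta_z=\beta_{i_K}$. The numbers $\bar A_i+\alpha_i$ and $\bar B_j-\beta_j$ are the *breakpoints* of $g$.

**Proposition 4.** *The set $X_g(f)$ is a union of at most $K+1$ closed intervals and can be computed in $O(K^3)$ arithmetic operations. If all pickups of $f$ precede its deliveries, $O(K)$ operations suffice once $E_f$, $L_f$, and the sorted breakpoints of $g$ are stored.*

**Proof.** The functions $a_i$ and $b_j$ are continuous and nondecreasing, so (5) defines a closed, possibly empty, subinterval of $W_g$. Moreover,

$$
b_j(\theta)-a_i(\theta)=\max\{\alpha_i+\beta_j,\ \bar B_j-\bar A_i,\ \theta+\beta_j-\bar A_i,\ \bar B_j+\alpha_i-\theta\}.
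$$

If $\Delta_f(i,j)$ is at most one of the two constant terms, (6) always holds. Otherwise, it fails precisely on

$$
\big(\bar B_j+\alpha_i-\Delta_f(i,j),\ \ \bar A_i-\beta_j+\Delta_f(i,j)\big).
$$

This open interval contains $\bar A_i+\alpha_i$. For fixed $i$, the union over $j$ is therefore a single open interval or empty. As $|I|\le K$, at most $K+1$ closed intervals remain. The Floyd–Warshall algorithm computes $\Delta_f$ and decides whether $f$ has a schedule in $O(K^3)$ operations.

For the last claim, let $\phi_v$ be the travel time from $s$ to $v$ along $(s,f,z)$. Every arc $(u,v)$ has length at most $\phi_v-\phi_u$, because $f$ has a schedule. Each $i\in I$ precedes each $j\in J$, so $\Delta_f(i,j)=\phi_j-\phi_i$, and (6) becomes

$$
\max_{i\in I}\{a_i(\theta)-\phi_i\}\le\min_{j\in J}\{b_j(\theta)-\phi_j\}.
$$

The breakpoints cut $W_g$ into $O(K)$ pieces. On each piece, this inequality reads $\max\{\theta+\gamma_1,\gamma_2\}\le\min\{\theta+\gamma_3,\gamma_4\}$, where some terms may be absent. Each constant is a maximum or minimum over the indices whose breakpoints lie on one side of the piece. One forward and one backward pass find all the constants, after which each piece takes constant time. □

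## 5. Dominating Restricted Fragments

**Definition 8 (Domination).** A set $R$ of reorderings *dominates* $g$ in an instance if every solution containing $g$ can be turned into a solution of no greater cost by substituting some $f\in R$ for $g$.

The choice of $f$ may depend on the solution, and the entire route may be rescheduled. When $R$ is a single fragment, this is Definition 10 of Rist and Forbes (2021), and we call the domination *pairwise*. The next lemma shows that every point of the turn window has to be considered.

**Lemma 1.** *For every $\theta\in W_g$ and every positive fleet size, there are a host and two paths $\pi^-$ and $\pi^+$ with the following properties.*

1. *For a reordering $f$, the path $(\pi^-,f,\pi^+)$ is a route if and only if $\theta\in X_g(f)$. It serves all customers, and its cost is $\hat c_f$ plus a constant.*
2. *The route $(\pi^-,g,\pi^+)$ contains $g$ as a fragment.*
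3. *Every optimal solution is a single route of the form $(\pi^-,f,\pi^+)$.*

**Proof.** Evaluate all functions at $\theta$, and give the outside locations the following target times:

- $\sigma_p=b_{d(p)}-r_p$ if $d(p)$ is an unmatched delivery;
- $\sigma_{d(p)}=a_p+r_p$ if $p$ is an unmatched pickup;
- $\sigma_p=\tau_p$ and $\sigma_{d(p)}=\tau_{d(p)}$ if both locations are outside.

By (1) and (3), each outside pickup $i$ has $e_i\le\sigma_i\le\tau_i=\min\{l_i,\tau_{i_1}\}$. Each outside delivery $j$ has $\max\{e_j,\tau_{i_K}\}=\tau_j\le\sigma_j\le l_j$.

The host contains $C_g$ and two new customers $x$ and $y$. Customer $x$ has the load of the customer picked up at $i_1$, and $y$ has the load of the customer delivered at $i_K$. Give $x$, $d(x)$, and $i_1$ the target time $\tau_{i_1}$, and give $i_K$, $y$, and $d(y)$ the target time $\tau_{i_K}$. Give $o^+$ the smallest target time and $o^-$ the largest. Listing outside locations by nondecreasing target time, put

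$$
\pi^-=(o^+,\ \text{outside pickups},\ x,\ d(x)),\qquad
\pi^+=(y,\ d(y),\ \text{outside deliveries},\ o^-).
$$

The windows of the depots and of the four new locations consist of their target times alone. The new ride limits and the maximum route duration are $\sigma_{o^-}-\sigma_{o^+}$.

Join consecutive members of $(\pi^-,i_1)$, and those of $(i_K,\pi^+)$, by two-way *links*. Each link has cost $M=c_g+1$ and travel time equal to the difference of its target times. Define all costs and all travel times as shortest-path distances in the graph formed by the links and the complete digraph on $S_g$. Both triangle inequalities hold. The links form two pendant paths, so distances within $S_g$ are unchanged, and the instance is a host.

The path $(\pi^-,f,\pi^+)$ obeys pairing and precedence. Its load never exceeds the total load of $C_g$, which is at most $Q$. If there are $h$ links, its cost is $hM+\hat c_f$. The times at the two ends of $\pi^-$ are fixed and differ by exactly its travel time. Every schedule therefore uses the target times throughout $\pi^-$, and likewise throughout $\pi^+$. These times satisfy all constraints that involve no location of $S_g$. The remaining constraints require a schedule $\rho$ for $f$ with

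$$
\rho_{j_1}\ge\tau_{i_1}+t_{i_1j_1},\qquad \rho_{j_K}+t_{j_Ki_K}\le\tau_{i_K},
$$

together with $\rho_p\ge\sigma_{d(p)}-r_p=a_p$ at unmatched pickups and $\rho_{d(p)}\le\sigma_p+r_p=b_{d(p)}$ at unmatched deliveries. These are exactly the conditions (4), proving part 1. Part 2 holds because $g$ fits at $\theta$, follows a delivery, precedes a pickup, and has $C_g$ on board at its turn.

Finally, expand each route of an optimal solution into a walk of equal cost in the graph. Every link separates $o^+$ from $o^-$, so every such walk crosses every link. The solution in part 2 costs less than $(h+1)M$. An optimal solution thus has one route, whose walk crosses each link once. This route visits all locations, so it visits $\pi^-$ first and $\pi^+$ last, each in order. Between them it visits a reordering of $g$. □

**Theorem 1.** *Let $g$ be any restricted fragment, and let $R$ be a set of reorderings with $\hat c_f\le c_g$ for all $f\in R$. Then $R$ dominates $g$ in every host if and only if*

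$$
\bigcup_{f\in R}X_g(f)=W_g. \tag{7}
$$

*Condition (7) can be decided in time polynomial in $|C_g|$ and $|R|$.*

**Proof.** Suppose (7) holds, and let $\sigma$ be a schedule for a route containing $g$ in some host. Proposition 1 gives $\sigma_{i_m}\in W_g$, so some $f\in R$ fits there. By Proposition 2, this $f$ can replace $g$ at no greater cost.

If some $\theta\in W_g$ is not covered, Lemma 1 supplies a host and a solution $(\pi^-,g,\pi^+)$ in which no member of $R$ can replace $g$.

To decide (7), compute the at most $(K+1)|R|$ intervals of Proposition 4, sort them, and scan for a gap. Here $K\le2|C_g|$. □

For a single reordering, the criterion has a closed form. In $T_g(i,j)$, we read $s$ as $i_1$ and $z$ as $i_K$.

**Corollary 1.** *A reordering $f$ with $\hat c_f\le c_g$ dominates $g$ in every host if and only if it has a schedule and, for all $i\in I$ and $j\in J$,*

$$
L_f(i)\ge a_i(w^+),\qquad E_f(j)\le b_j(w^-), \tag{8}
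$$

$$
\Delta_f(i,j)\le\max\{T_g(i,j),\ b_j(w^-)-a_i(w^+)\}. \tag{9}
$$

*If $f$ is a fragment parallel to $g$, then $\hat c_f=c_f$ and $\Delta_f(i,j)=T_f(i,j)$.*

**Proof.** By Theorem 1 and Proposition 3, we need (5) and (6) to hold on all of $W_g$. Monotonicity turns (5) into (8).

On $W_g$, the difference $b_j-a_i$ is at least $\alpha_i+\beta_j=T_g(i,j)$ and at least $b_j(w^-)-a_i(w^+)$. Now take $\theta=\max\{w^-,a_i(w^+)+\alpha_i\}$, which lies in $W_g$. At this point, $a_i(\theta)=a_i(w^+)$ and $b_j(\theta)=\max\{b_j(w^-),a_i(w^+)+T_g(i,j)\}$. The right side of (9) is therefore the minimum of $b_j-a_i$ over $W_g$. The last claim follows from Definition 6 and the proof of Proposition 4. □

Corollary 1 contains both criteria of Rist and Forbes (2021). Their Theorem 1 concerns parallel fragments without unmatched deliveries. Its proof shows that, under its hypotheses, for each feasible end time $t$ of $g$, the latest schedule of $f$ ending by $t$ serves $i_1$ and every unmatched pickup no earlier than the latest such schedule of $g$. Take $t=\tau_{i_K}(\theta)$. The latest schedule of $g$ is nowhere earlier than $\tau(\theta)$, so $f$ fits at every $\theta\in W_g$. Their Theorem 2 follows in the same way from earliest schedules, with start time $\tau_{i_1}(\theta)$.

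For an example beyond any pairwise local criterion, let all travel times, costs, and loads be one, with $Q=5$ and ride limits of 20. All windows are $[0,100]$, except that $p_3$ has window $[10,12]$. Writing $d_i=d(p_i)$, consider a fragment

$$
g=(p_1,p_2,p_3,p_4,d_2,d_3,d_4,d_5),
$$

in which both $p_1$ and $d_5$ are unmatched. Here $W_g=[11,26]$, $a_s(\theta)=\min\{\theta-3,10\}$, and $b_z(\theta)=\theta+4$. Swapping $p_2$ and $p_3$ gives a reordering that cannot finish before time 16, with replacement set $[12,26]$. Swapping $p_3$ and $p_4$ gives one that must start by time 9, with replacement set $[11,12]$. The two together dominate $g$ in every host, although neither does so alone.

## 6. Reducing the Fragment Network

### 6.1. Fragments in Optimal Solutions

A rule for deleting fragments could use arguments other than substitution, such as moving customers to another vehicle. The next theorem shows that such arguments gain nothing when only the local data are known. Let $W_g^{<}$ be the union of $X_g(f)$ over all reorderings with $\hat c_f<c_g$. Let $W_g^{\le}$ be the union over all reorderings $f\ne g$ with $\hat c_f\le c_g$.

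**Theorem 2.** *Let $g$ be a restricted fragment.*

1. *Some host has an optimal solution containing $g$ if and only if $W_g^{<}\ne W_g$.*
2. *Some feasible host has $g$ in every optimal solution if and only if $W_g^{\le}\ne W_g$.*

**Proof.** If $W_g^{<}=W_g$, Propositions 1 and 2 strictly improve any solution containing $g$. If $W_g^{\le}=W_g$, they turn any optimal solution containing $g$ into an optimal solution without it.

Conversely, apply Lemma 1 at a point $\theta\in W_g$. The optimal solutions of that host correspond to the reorderings of least adjusted cost among those that fit at $\theta$. If $\theta\notin W_g^{<}$, then $g$ is one of these. If $\theta\notin W_g^{\le}$, it is the only one. □

When costs tie, two fragments must not each be deleted in favor of the other. Algorithm 1 prevents this by using a replacement of equal cost only while it is still retained.

**Algorithm 1 (Fragment Elimination)**

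1. Set $F^*=F$.
2. For each $g\in F$, in any order:
   - Let $R_g$ contain the reorderings with $\hat c_f<c_g$ and the fragments of $F^*\setminus\{g\}$ that are parallel to $g$ and have the same cost.
   - If (7) holds for $R_g$, delete $g$ from $F^*$.
3. Return $F^*$.

With positive integer loads, $K\le2Q$, so the number of reorderings per fragment is bounded for fixed $Q$. It may grow factorially with $Q$. The *parallel variant* of the algorithm restricts $R_g$ to fragments of $F$ parallel to $g$. By Proposition 4, it needs $O(K)$ operations per comparison, apart from preprocessing and sorting.

**Theorem 3.** *Consider a feasible instance.*

1. *After Algorithm 1 or its parallel variant, some optimal solution uses only fragments in $F^*$.*
2. *Each fragment $g$ retained by the full algorithm belongs to an optimal solution of some host. If no other reordering of $g$ has adjusted cost $c_g$, then $g$ belongs to every optimal solution of some feasible host.*

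**Proof.** Part 1 holds initially. Suppose it holds just before $g$ is deleted, and that the optimal solution in question uses $g$. By Propositions 1 and 2, some $f\in R_g$ fits and can replace $g$. Optimality excludes $\hat c_f<c_g$, so $f$ is a retained fragment parallel to $g$. The substitution changes no other fragment, and part 1 continues to hold.

If the full algorithm retains $g$, then $W_g^{<}\ne W_g$. Without ties, $W_g^{\le}=W_g^{<}$. Part 2 now follows from Theorem 2. □

Call a deletion rule *local* if its decision on each fragment depends only on that fragment's local data. Call it *valid* if it preserves an optimal solution in every feasible instance. When no fragment ties in cost with another of its reorderings, Theorem 3 shows that every valid local rule retains all of the set $F^*$ returned by the full algorithm.

### 6.2. Network Size

We next compare Algorithm 1 with pairwise domination itself, as given by Definition 8 in the instance being solved. The comparison therefore covers every pairwise criterion, whether local or not.

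**Theorem 4.** *For every integer $Q\ge4$, there is an instance with capacity $Q$, $2Q-1$ customers of unit load, and symmetric integer travel times equal to the costs, such that:*

1. *at least $(Q-2)!$ fragments are not dominated by any other single fragment;*
2. *Algorithm 1 and its parallel variant each retain $O(Q^23^Q)$ fragments in total.*

**Proof.** Put $k=Q-2$, $\kappa=k-1$, $U=2k$, and $H=(3k+12)U$. Table 1 lists the $2k+3$ customers, and there is one vehicle per customer. The depots have window $[-2U,H]$, and the maximum route duration is $2H$. Limits equal to $2H$ never bind.

**Table 1.** Customers in the Proof of Theorem 4

| Customer | Pickup window | Delivery window | Ride limit |
|---|---|---|---|
| $u$ | $\{-U\}$ | $\{0\}$ | $2H$ |
| $x$ | $[0,U]$ | $[3U+\kappa,4U+\kappa]$ | $2H$ |
| $y$ | $[U,4U]$ | $\{9U\}$ | $2H$ |
| $p_i$, $1\le i\le k$ | $[U,3U-1]$ | $[(9+3i)U,(9+3i)U+\kappa]$ | $(8+3i)U$ |
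| $u'$ | $\{4U+\kappa\}$ | $\{5U+\kappa\}$ | $2H$ |
| $v_j$, $1\le j\le\kappa$ | $[4U,H]$ | $[4U,H]$ | $U+j$ |

The travel time is 1 between any two pickups $p_i$, $U-1$ between $x$ and $y$, and $U+j$ between $v_j$ and $d(v_j)$. It is $U$ between all other distinct locations. To check the triangle inequality, take a two-leg trip through distinct locations. If one leg has length 1, the direct distance equals the other leg. Otherwise, the trip takes at least $2U-1$, which exceeds every distance.

Every route has three properties.

**(a)** Each $v_j$ that it visits is directly followed by $d(v_j)$, since any detour takes at least $2U$.

**(b)** The windows force its other customer locations to appear in the order

$$
u,\ d(u),\ x,\ \{y,p_1,\dots,p_k\},\ d(x),\ u',\ d(u'),\ d(y),\ d(p_1),\dots,d(p_k),
$$

with no order specified within the braces. No $v_j$ precedes $d(x)$ or any earlier location in this list.

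**(c)** The pickup $y$ does not lie between two of the $p_i$, since the second would be reached no earlier than $3U$.

*Part 1.* For an ordering $\pi$ of $p_1,\dots,p_k$, define

$$
g_\pi=(x,\pi,y,d(x)),\qquad f_\pi=(x,y,\pi,d(x)).
$$

A replacement for $g_\pi$ must visit the same locations. By (b) and (c), it is some $f_{\pi'}$ or $g_{\pi'}$. Both routes below extend to solutions by serving each remaining customer separately.

First, consider

$$
(o^+,u,d(u),g_\pi,v_1,d(v_1),d(y),d(p_1),\dots,d(p_k),o^-).
$$

Serving each location as early as its window and the travel times allow gives a schedule, with $x$ at $U$, $y$ at $3U+\kappa$, and $d(x)$ at $4U+\kappa$. Thus, $g_\pi$ is a fragment. If any $f_{\pi'}$ is substituted, the last $p_i$ is reached no earlier than $3U-1+\kappa$, after its window closes. No $f_{\pi'}$ dominates $g_\pi$.

Next, let $\pi'\ne\pi$. Some $p_i$ has $j\ge1$ predecessors in $\pi$ and fewer in $\pi'$. Take

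$$
(o^+,g_\pi,u',d(u'),d(y),d(p_1),\dots,d(p_k),o^-),
$$

and insert $v_j,d(v_j)$ directly before $d(p_i)$. The windows of $x$ and $u'$ force the pickups of $\pi$ to occur at times $U,U+1,\dots,U+\kappa$. The earliest time at $d(p_i)$ is $(9+3i)U+j$, and the earliest time at each other $d(p_h)$ is the start of its window. Since $p_i$ is served at $U+j$, these earliest times form a schedule. If $g_{\pi'}$ is substituted, $p_i$ must be served before $U+j$, and its ride limit is exceeded. Hence none of the $k!$ fragments $g_\pi$ is dominated by another.

*Part 2.* Let $g$ be any fragment that visits some $p_i$. By (b), it starts empty and begins with those of $x,y,p_1,\dots,p_k$ that its route visits. Let $i^*$ be its next location. If $g$ visits $x$, then $i^*=d(x)$. Otherwise, $e_{i^*}\ge4U$.

Call an assignment of times *safe* if every visited $p_i$ is served no earlier than $U+\kappa=l_{d(p_i)}-r_{p_i}$. For safe times within the windows, the ride constraint of $p_i$ holds automatically, as does its bound in (4) when it is unmatched. We claim that, for every $\theta\in W_g$, either a cheaper parallel fragment fits at $\theta$, or $g$ fits at $\theta$ with a safe schedule.

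This is immediate if $\tau(\theta)$ is safe. Otherwise, the first $p_i$ is served before $U+\kappa$. It follows that $y$, if present, comes after all the $p_i$, and that $\tau_x<\kappa$ if $x$ is present. We keep the times from $i^*$ onward and distinguish two cases.

*Case (i): both $x$ and $y$ are present.* Move $y$ directly after $x$, which lowers the cost by one. Serve $x$ at $\tau_x$, $y$ at $\tau_x+U$, and the $p_i$ consecutively from $\tau_x+2U$. The last $p_i$ is served before $2U+2\kappa<3U-1$, and $d(x)$ is reached at $\tau_x+T_g(x,d(x))\le\tau_{d(x)}$. These times are safe, so the reordering fits. It is also a fragment parallel to $g$: in any route containing $g$, remove customer $u$ if present, leave the depot at $-U$, and use these pickup times with $\tau_x=0$.

*Case (ii): at most one of $x$ and $y$ is present.* Keep the time at $x$, serve the first $p_i$ at $U+\kappa$, and continue toward $i^*$ without waiting. The last $p_i$ is served before $2U$. The vehicle reaches $i^*$ by $3U$ if $y$ is absent, and by $4U$ if $y$ is present, in which case $x$ is absent. Either way it arrives by $e_{i^*}$. This safe schedule starts no earlier than $\tau(\theta)$, so it satisfies (4). The claim follows.

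Call two parallel fragments *variants* if they differ only by a permutation of the $p_i$. The sequence of times in a safe schedule satisfying (4) works equally well for every variant. If two distinct variants were retained, each would have belonged to $R_g$ when the other was examined. The claim would then give (7), a contradiction. At most one fragment from each class of variants is therefore retained.

It remains to count the classes, including those of fragments that visit no $p_i$. By (a), $C_g$ contains at most one $v_j$, and the pair $v_j,d(v_j)$ then forms the turn. By (b) and (c), a class is thus determined by $C_g$, $S_g$, the first location, and whether $y$ precedes the $p_i$.

If $g$ visits some $p_i$, each of these $k$ customers is absent, only picked up, or both picked up and delivered. Otherwise, each is absent, on board throughout, or only delivered. This gives at most $2\cdot3^k$ choices. There are at most $k$ choices for the $v_j$, a constant number for $u,u',x,y$, and at most $Q$ for the first location. The total is $O(Q^23^Q)$. □

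### 6.3. Domination in a Given Instance

A fragment may be dominated in the given instance without being dominated in every host, because no route of that instance produces the critical times. Unless P = NP, no polynomial-time criterion detects all such cases.

**Proposition 5.** *Given an instance with integer data and two parallel fragments, deciding whether one dominates the other in that instance is coNP-complete. This holds with $Q=3$, unit loads, and symmetric travel times in $\{1,2\}$ equal to the costs.*

**Proof.** A solution in which the substitution fails or costs more certifies nondomination. It can be checked in polynomial time, since schedules are solutions of difference constraints.

For hardness, we use the NP-complete Hamiltonian path problem (Garey and Johnson 1979). Given a graph with $\nu\ge2$ vertices, create a customer for each vertex and three more customers $p_1,p_2,p_3$. For vertices $v$ and $v'$, the distance between $d(v)$ and $v'$ is 2 if $v'=v$ or $vv'$ is an edge. All other distances between distinct locations are 1. The window of $p_2$ is $[0,4\nu+1]$. All other windows are $[0,4\nu+20]$, and all ride and duration limits are $4\nu+20$, so none of these binds. Let

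$$
g=(p_1,p_2,p_3,d(p_1),d(p_2),d(p_3)),
$$

and obtain $f$ by swapping $p_2$ and $p_3$. These are parallel fragments of equal cost.

In a route containing $g$, the earliest arrival at $p_1$ is an integer no larger than $1+2(2\nu-1)+1=4\nu$. Equality holds exactly when all $2\nu$ vertex locations precede $p_1$ and consecutive ones are at distance 2. Such a sequence alternates between pickups and deliveries, so it serves the customers one at a time along a Hamiltonian path. Conversely, a Hamiltonian path gives such a route, which is a solution by itself. Finally, $f$ can replace $g$ if and only if the earliest arrival is at most $4\nu-1$. Thus, $f$ dominates $g$ exactly when the graph has no Hamiltonian path. □

## 7. Conclusion

The conflict between unmatched pickups and unmatched deliveries disappears once the time of a fragment's turn is fixed. This leads to an exact local criterion for domination by any set of reorderings, which contains the two criteria of Rist and Forbes (2021) and covers the case they left open. Apart from cost ties, the resulting algorithm retains only fragments that every valid local rule must retain, and its advantage over pairwise domination can be superexponential in the capacity.

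Two questions remain. The hosts in Lemma 1 have costs that differ from their travel times, so a rule designed only for a narrower class, such as Euclidean instances, might remove further fragments. Also, Theorem 4 concerns constructed instances, and the reduction achieved on the standard benchmarks has yet to be measured.
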